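# A near-optimal stochastic output-feedback MPC scheme for strictly feasible distributed systems with log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a stochastic output-feedback MPC scheme for networks of linear systems with local chance constraints. We assume known noise laws, positive definite weights, uniformly stabilizing structured gains and a strictly feasible nominal plan. The scheme is recursively feasible and meets every chance constraint at every time in closed loop. For nondegenerate log-concave noise, its average cost per subsystem is at most $\varepsilon$ above that of any centralized, nonlinear, randomized output-feedback controller that meets the constraints with a fixed, arbitrarily small input margin. The margin can be dropped if the inputs are unconstrained or the assumptions hold with zero feedback gain. On hyperfinite graph classes of bounded degree, the horizon, communication range and local problem size are independent of the number of subsystems. On every other bounded-degree class, an example rules out such a guarantee for localized controllers without shared randomness. The local problems grow very rapidly as $\varepsilon\to0$.

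## I. Introduction

Stochastic model predictive control (SMPC) tolerates constraint violations with a prescribed probability in exchange for a lower cost. In a large network this exchange must be made from noisy outputs and with short-range communication.

Mark and Liu [1] proposed a scheme for this setting. Their main theorem states recursive feasibility, closed-loop chance constraint satisfaction and an average cost bound involving a Lipschitz constant of the value function. It assumes central convex unimodal noise, a bounded feasible set and the exact solution of a network-wide problem at each step. The bound does not say how far the controller is from the best achievable cost. We replace it by a comparison with that cost.

### Related work

The analysis in [1] builds on probabilistic reachable sets (PRS) [2]. Indirect feedback [3] avoids unimodality and bounds the average cost by that of the linear tube controller. The same bound holds with an interpolated initial state [4]. Indirect feedback has a distributed version [5] and a Kalman filter version [6], which recovers LQG control when that is feasible. Affine policies are optimized online in [7].

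Near-optimal performance of centralized state-feedback SMPC is studied in [8], [9]. In the linear-quadratic case of [9], optimality is obtained when the unconstrained optimal steady state satisfies the constraints. Near-optimality with limited communication is known for unconstrained LQR [10], [11]. Hyperfiniteness [12], also called amenability, underlies results on local estimation [13] and characterizes the networks that allow efficient local coordination [14].

Our scheme uses three known ideas: nonlinear feedback from output residuals [15], linear programming over randomized policies [16], and reconditioning of probability levels [17], [7].

### Contribution

Theorem 1 retains recursive feasibility and closed-loop chance constraint satisfaction. For these it needs no unimodality, no bounded feasible set and no online network-wide optimization. For nondegenerate log-concave noise it gives
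$$J\le J^\star_\eta+\varepsilon M,$$
where $M$ is the number of subsystems and $J^\star_\eta$ is the centralized output-feedback optimum with input margin $\eta$. On hyperfinite classes the local problem size is independent of $M$. To our knowledge, no earlier distributed output-feedback scheme has such a guarantee when chance constraints are active.

The proof overcomes two obstacles. A centralized controller can run a nonlinear filter on distant measurements and react discontinuously to them; we imitate it locally through a causal transport map. This imitation is accurate only on average over the network; a duality argument then gives exact satisfaction of every constraint.

Compared with [1], we need a strict feasibility margin, positive definite state weights and the full noise laws. The controller is randomized, and its local problems are too large for practical use at high accuracy.

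### Outline

Section II states the problem. Section III develops the scheme and ends with the main theorem. Section IV gives an example that separates the scheme from affine and tube controllers and shows the role of the graph. The theorems are proved in the appendix.

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For a block matrix, $\|A\|_\infty=\max_i\sum_j\|A_{ij}\|$. For a convex set $\mathbb S$, let
$$\mathbb S^\theta=\{s: s+b\in\mathbb S\text{ whenever }|b|\le\theta\}.$$
Differential entropy is denoted by $h$. Unless stated otherwise, constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\kappa,\rho,\Delta,\delta$ from Assumptions 1 and 3.

### B. Problem description

The subsystems $i=1,\dots,M$ are the vertices of a graph $G$. They obey
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+d(k), \tag{1}$$
with known $x(0)$. The matrix $B$ is block diagonal. The matrices $A$ and $C$ are *structured*: block $(i,j)$ vanishes unless $i=j$ or $i,j$ are adjacent. The vectors $w_i(k),d_i(k)$ are mutually independent and have known, time-invariant, zero-mean laws.

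Let $\mathbb X_i,\mathbb U_i$ be closed convex sets, possibly unbounded. Put $s_i=(x_i,u_i)$, $\mathbb S_{i,x}=\mathbb X_i\times\mathbb R^{m_i}$ and $\mathbb S_{i,u}=\mathbb R^{n_i}\times\mathbb U_i$. The chance constraints are
$$\Pr(s_i(k)\in\mathbb S_{i,o})\ge p_{i,o}\qquad\text{for all } i,\ k\ge0,\ o\in\{x,u\}. \tag{2}$$
With $\ell(s_i)=x_i^\top Q_ix_i+u_i^\top R_iu_i$, the average cost is
$$J=\limsup_{n\to\infty}\frac1n\sum_{k<n}\sum_i\mathbb E\,\ell(s_i(k)).$$

**Definition 1 (Centralized optimum).** A *controller* chooses $u(k)$ as a measurable function of $y(0),\dots,y(k-1)$ and a random seed independent of the noise. It is *$\eta$-admissible* if (2) holds with $\mathbb U_i^\eta$ in place of $\mathbb U_i$. The infimum of $J$ over these controllers is $J^\star_\eta$.

The state sets and probability levels are not tightened in this definition. If the inputs are unconstrained, then $J_\eta^\star=J_0^\star$.

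**Assumption 1 (Structured gains).** The degrees of $G$ are at most $\Delta$. There are a structured $K$, a block diagonal $L$ and constants $\kappa\ge1$, $\rho\in(0,1)$ such that $A_K=A+BK$ and $A_L=A-LC$ satisfy
$$\|A_K^t\|,\ \|A_K^t\|_\infty,\ \|A_L^t\|\le\kappa\rho^t\qquad(t\ge0).$$
The local dimensions, the norms of $A,B,C,K,L$ and the norms of the noise covariances are at most $\kappa$. Moreover $\kappa^{-1}I\le Q_i,R_i\le\kappa I$.

For a single network with stabilizing structured gains, finite noise variances and positive definite weights, such constants always exist.

**Assumption 2 (Log-concave noise).** Each $w_i(k)$ and $d_i(k)$ has a log-concave density with covariance at least $\kappa^{-1}I$.

Examples are Gaussian laws, uniform laws on convex bodies, and products of Laplace or centered exponential laws. Symmetry is not required.

**Definition 2 (Hyperfinite class [12]).** A class of graphs is *hyperfinite* if for each $\gamma>0$ there is $S$ such that every member with $M$ vertices has a partition into sets of size at most $S$ that cuts at most $\gamma M$ edges.

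Grids of fixed dimension, and trees and planar graphs of bounded degree, form hyperfinite classes.

**Definition 3 (Localized controller).** Suppose the seed consists of independent parts, one per subsystem. Let $\mathcal F_i^H$ be generated by the seeds and noise sequences within $H$ hops of $i$. The controller is *$(H,\varepsilon)$-localized* if, in closed loop,
$$\sum_i\mathbb E\big|u_i(k)-\mathbb E[u_i(k)\mid\mathcal F_i^H]\big|^2\le\varepsilon M\qquad\text{for all }k.$$

## III. Distributed output-feedback SMPC

Let $(z,v)$ be a deterministic nominal trajectory with $z^+=Az+Bv$ and $z(0)=x(0)$. Starting from $\hat x(0)=x(0)$, we use
$$\hat x^+=A\hat x+Bu+Lr,\qquad r=y-C\hat x,\qquad u=v+K(\hat x-z)+c. \tag{3}$$
The correction $c$ will be computed by local MPC problems.

### A. Error dynamics

Put $\tilde x=x-\hat x$ and split $\hat x-z=e+\zeta$, where
$$
\begin{aligned}
\tilde x^+&=A_L\tilde x+w-Ld,& r&=C\tilde x+d,\\
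e^+&=A_Ke+Lr,&\zeta^+&=A_K\zeta+Bc,
\end{aligned}\tag{4}
$$
with zero initial conditions. The process $\xi=(r,\tilde x)$ does not depend on the control. For $c=0$ the trajectory is $s^0=(z+e+\tilde x,\ v+Ke)$. In general, with $\bar s=(z,v)$,
$$s=s^0+Tc,\qquad s^0=\bar s+F\xi, \tag{5}$$
where $Tc=(\zeta,K\zeta+c)$ and $F\xi=(e+\tilde x,Ke)$ are causal convolutions.

### B. Error propagation

A *site* is a pair $\sigma=(i,k)$, and we write $s_\sigma=s_i(k)$, $\mathbb S_{\sigma,o}=\mathbb S_{i,o}$ and $p_{\sigma,o}=p_{i,o}$. The distance between two sites is the larger of their graph distance and their time difference. A ball of radius $t$ contains at most $W(t)=(2t+1)(\Delta+1)^t$ sites.

**Lemma 1.** The $t$-th coefficients of $T$ and $F$ have norm $O(\rho^t)$ and connect only subsystems at most $t$ hops apart. There is $1\le\kappa_T\lesssim1$ such that, if $|c|\le b$ at all sites, then $|(Tc)_\sigma|\le\kappa_Tb$. If moreover $c$ vanishes within distance $t$ of $\sigma$, then
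$$|(Tc)_\sigma|\le\kappa_Tb\rho^t. \tag{6}$$

*Proof.* The coefficients of index zero are block diagonal. For $t\ge1$, the coefficient of $T$ is $[I;K]A_K^{t-1}B$, and that of $F$ is $[I;K]A_K^{t-1}L$ acting on $r$. Each structured factor adds at most one hop. Assumption 1 bounds the spectral norms, and the $\|\cdot\|_\infty$ norms for $T$. Summing the geometric series gives the pointwise bounds. ∎

### C. Constraint tightening

**Assumption 3 (Strictly feasible plan).** We have $\bar s(k)\to0$, and there is $\delta>0$ such that $\Pr(s^0_\sigma\in\mathbb S^\delta_{\sigma,o})\ge p_{\sigma,o}+\delta$ for all $\sigma,o$.

**Remark 1.** This is initial feasibility with a margin. Tighten the constraints of a tube MPC problem by PRS of level $p_{i,o}+\delta$, enlarged by a ball of radius $\delta$. A feasible solution at time zero, continued by the terminal controller, is then such a plan.

Fix an integer accuracy parameter $\nu\ge1/\delta$ and make the following choices.

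1. Let $\tau\ge1$ be the least integer with $\kappa_T\nu\rho^\tau\le1/\nu$. Divide time into *epochs* of length $N=\nu\tau$.
2. Partition $G$ into connected *clusters*, cutting at most $M/(\nu(\Delta+1)^\tau)$ edges. The connected components always qualify. Let $S$ be the largest cluster size.
3. Put $q=\nu SN$ and divide $[-q,q]$ into intervals of length $1/q$. The *quantizer* reports the interval nearest to each component of $r$.

A *cell* is the product of a cluster and an epoch. Its *core* consists of the sites whose ball of radius $\tau$ lies in the cell. At most $2M/\nu$ subsystems are within $\tau$ hops of an endpoint of a cut edge, and at most $2\tau$ times are lost at the ends of an epoch. Hence at most a fraction $4/\nu$ of the sites of an epoch lie outside the cores.

Corrections vanish outside the cores. On the cores they take values in the finite set $\{c\in\nu^{-1}\mathbb Z^{m_i}:|c|\le\nu\}$.

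Let $T_\square,F_\square$ be obtained from $T,F$ by deleting all entries between different cells. Each cell predicts with $\hat s=s^0+T_\square c$. By (6),
$$|s_\sigma-\hat s_\sigma|\le1/\nu\qquad\text{at every site}. \tag{7}$$
It therefore suffices to tighten the sets by $1/\nu$.

### D. MPC optimization problem

Fix a cell, and let $\mathcal I_k$ collect its quantized residuals before time $k$. A *table* $f$ assigns allowed corrections for the cluster to each time $k$ of the epoch and each value of $\mathcal I_k$. There are finitely many tables. Following $f$ gives a prediction $\hat s^f$ on the cell, which is a function of the noise alone.

Let $\mathcal T_k$ be the set of tables that reproduce, along the observed history, the corrections already applied in this epoch. At time $k$, one member of the cluster solves the following linear program over probability vectors $\mu$ on $\mathcal T_k$:
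$$
\begin{aligned}
\min_\mu\quad&\sum_f\mu_f\,\mathbb E\Big[\sum_{\sigma}\ell(\hat s^f_\sigma)\,\Big|\,\mathcal I_k\Big]\\
\text{s.t.}\quad&\sum_f\mu_f\Pr\big(\hat s_\sigma^f\in\mathbb S_{\sigma,o}^{1/\nu}\mid\mathcal I_k\big)\ge\beta_{\sigma,o}(k)\quad\text{for all }\sigma,o.
\end{aligned}\tag{8}
$$
Here $\sigma$ ranges over the cell, and ties are broken by a fixed rule. With fresh private randomness, the member draws a table from the minimizer $\mu^k$. The cluster applies the correction that this table gives for time $k$. Let $\bar\mu^k$ be $\mu^k$ conditioned on that correction.

### Initial condition

At the first time of an epoch, $\beta_{\sigma,o}(k)=p_{\sigma,o}$. At later times, $\beta_{\sigma,o}(k)$ is the left side of the constraint in (8) evaluated at $\bar\mu^{k-1}$. This is the reconditioning rule of [17], [7].

**Remark 2.** The coefficients of (8) are expectations determined offline by the network model and the plan. We assume they are evaluated exactly. Online, subsystems communicate only with their neighbors and within their cluster.

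**Theorem 1.** Let Assumptions 1 and 3 hold.

**(i)** Almost surely, problem (8) is feasible at all times. The closed loop satisfies (2), and $J\le J_{\rm lin}+O(M/\nu)$, where $J_{\rm lin}$ is the average cost of $u=K\hat x$.

**(ii)** Let Assumption 2 also hold. Let $\eta>0$, or let $\eta=0$ and $K=0$. For each $\varepsilon>0$ there is $\nu_0$, depending only on $\varepsilon,\eta,\kappa,\rho,\Delta,\delta$, such that every $\nu\ge\nu_0$ gives
$$J\le J^\star_\eta+\varepsilon M. \tag{9}$$
More precisely, consider any epoch on which $|\bar s_\sigma|\le\kappa$ at all sites. The expected cost of the scheme on that epoch exceeds that of any $\eta$-admissible controller by at most $\varepsilon MN$.

**(iii)** In the setting of (ii), fix $\nu$ and let $G$ range over a hyperfinite class, with common constants in the assumptions. The clusters can be chosen so that $N$, $S$ and the size of (8) are bounded independently of $M$. The controller is then $(H,\varepsilon)$-localized with $H$ independent of $M$.

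Appendix A contains the proof.

## IV. Example

In this section and Appendix B, hidden constants depend only on $\Delta$. Let $G$ have edge set $\mathcal E$. Fix $n\ge4$ and put $a=n^{-1/2}$. For each edge $e=\{i,j\}$, introduce vectors in $\mathbb R^n$ obeying
$$
\begin{aligned}
x_e^{(1)+}&=w,& x_e^{(2)+}&=x_e^{(1)}+w,\qquad y_e=x_e^{(1)}+d,\\
x_{ie}^{(3)+}&=u_{ie}-x_e^{(2)}+w,& x_e^{(4)+}&=x_{ie}^{(3)}-x_{je}^{(3)}+w,
\end{aligned}\tag{10}
$$
and likewise for $x^{(3)}_{je}$. Each occurrence of $w$ or $d$ is a separate $\mathcal N(0,2I/n)$ noise sequence. Subsystem $i$ owns $u_{ie}$ and $x_{ie}^{(3)}$, and one endpoint owns the other variables of $e$. Local dimensions may be zero.

Take $x(0)=0$, identity weights, unconstrained states and all levels $p_{i,o}=1/2$. Let $\mathbb U_i$ be the centered cube of half-width $a/\sqrt{n\Delta}$, so that it lies in the ball of radius $a$. Set $\delta$ and $\eta$ equal to this half-width. Since $A^4=0$, Assumptions 1–3 hold with $K=L=0$, $\bar s=0$ and constants independent of $M$.

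For $k\ge2$, the conditional mean of $x_e^{(2)}(k)$ given the past outputs is $g_e=y_e(k-1)/2\sim\mathcal N(0,I/n)$. The inputs at time $k$ affect the cost only through $u(k)$, $x^{(3)}(k+1)$ and $x^{(4)}(k+2)$. Up to a constant, their expected cost on edge $e$ is the mean of
$$|u_{ie}|^2+|u_{je}|^2+|u_{ie}-g_e|^2+|u_{je}-g_e|^2+|u_{ie}-u_{je}|^2=:2|g_e|^2-\Gamma_e(k).$$
Thus every controller satisfies
$$J\ge J_{\rm lin}-\sup_{k\ge2}\sum_e\mathbb E\,\Gamma_e(k). \tag{11}$$

A centralized controller may toss one fair coin and apply either $u=0$ or $u_{ie}=u_{je}=g_e/2$ on all edges. This is $\eta$-admissible and has $\mathbb E\Gamma_e=1/2$. Hence
$$J_\eta^\star\le J_{\rm lin}-|\mathcal E|/2. \tag{12}$$

### Performance comparison

Consider inputs of the form $u_i=v_i+Z_i$. Here $Z_i$ is centered Gaussian, $\Pr(Z_i\in\mathcal R_i)\ge1/2$ for a deterministic set $\mathcal R_i$, and the possibly random $v_i$ satisfies $v_i+\mathcal R_i\subseteq\mathbb U_i$. This covers all affine controllers satisfying (2), and PRS-based indirect feedback with any fixed gains.

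The set $\mathcal R_i$ lies in a ball of radius $a$, so Anderson's inequality gives $\Pr(|Z_i|\le a)\ge1/2$. The median and root mean square of a Gaussian norm are comparable, so $\mathbb E|Z_i|^2=O(a^2)$. Also, $v_i$ ranges over a set of diameter at most $2a$. Since $g_e$ is centered,
$$\mathbb E\Gamma_e\le2\,\mathbb E\,g_e^\top(u_{ie}+u_{je})=O(a).$$

On a ring, these controllers therefore save only $O(a)$ per subsystem relative to $J_{\rm lin}$. By (9) and (12), the proposed scheme saves at least $1/2-\varepsilon$, with clusters whose size does not depend on $M$.

### Limits of locality

**Theorem 2.** Let $\mathcal G$ be a class of graphs of degree at most $\Delta$ that is not hyperfinite. There are $n$ and $\varepsilon>0$ with the following property. For every $H$ there is $G\in\mathcal G$ on which every $(H,\varepsilon)$-localized controller for (10) that satisfies (2) has $J>J^\star_\eta+\varepsilon M$.

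The proof in Appendix B reduces the problem to the coordination obstruction of [14]. It uses the absence of a network-wide random seed.

## V. Conclusion

Under strict feasibility and nondegenerate log-concave noise, distributed output-feedback SMPC can satisfy every chance constraint and approach the centralized optimum $J^\star_\eta$. Among bounded-degree graph classes, localized controllers with private seeds can always do so at a size-independent range exactly on the hyperfinite ones.

### Outlook

The proof gives no practically useful bound on $\nu_0$. We also do not know whether the input margin can be removed when $K\ne0$, or whether (9) extends to all central convex unimodal noise laws.

## Appendix

### A. Proof of Theorem 1

Parts 1 and 2 prove (i), Parts 3–5 prove (ii), and Part 6 proves (iii).

**Part 1: Recursive feasibility and chance constraints.** At the start of an epoch, the zero table is feasible by Assumption 3 and $1/\nu\le\delta$. At later times, $\bar\mu^{k-1}$ is supported on $\mathcal T_k$ and meets the constraints with equality.

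Let $(\Phi^f)_f$ be integrable functions of the noise. Averaging $\bar\mu^k$ over the fresh draw returns $\mu^k$. Both vectors depend only on $\mathcal I_k$ and on seeds independent of the noise. Therefore
$$\mathbb E\sum_f\mu_f^k\Phi^f=\mathbb E\sum_f\mu_f^k\,\mathbb E[\Phi^f\mid\mathcal I_k]=\mathbb E\sum_f\bar\mu_f^k\,\mathbb E[\Phi^f\mid\mathcal I_{k+1}]. \tag{13}$$

Take $\Phi^f=\mathbf 1[\hat s^f_\sigma\in\mathbb S^{1/\nu}_{\sigma,o}]$. By the constraints of (8), the quantity (13) starts at or above $p_{\sigma,o}$ and is nondecreasing in $k$. After the last draw of the epoch, every table in the support of $\bar\mu^k$ gives the realized $\hat s$. Thus $\Pr(\hat s_\sigma\in\mathbb S_{\sigma,o}^{1/\nu})\ge p_{\sigma,o}$, and (7) yields (2).

If $\Phi^f$ is the cost of the cell, optimality makes (13) nonincreasing. Hence the expected cost of $\hat s$ on the cell is at most the first optimal value of (8).

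**Part 2: Comparison with the linear controller.** Fix an epoch, starting at $k_0$, on which $|\bar s_\sigma|\le\kappa$. All but finitely many epochs have this property, and the others have finite cost. For random fields on this epoch, write
$$\langle f\rangle=\frac1{MN}\sum_\sigma\mathbb Ef_\sigma,\qquad\|f\|_2=\langle|f|^2\rangle^{1/2}.$$

By (4), the map from the noise to $\xi$ has $\ell^2$ operator norm $O(1)$. So the space-time covariance of $\xi$ has norm $O(1)$, and $\mathbb E|s^0_\sigma|^2\lesssim1$.

Let $MNV$ be the sum of the first optimal values of (8) over the cells of the epoch. Part 1 and (7) give
$$0\le V\le\langle\ell(s^0)\rangle\lesssim1,\qquad\langle\ell(s)\rangle\le V+O(1/\nu). \tag{14}$$
Since $\bar s(k)\to0$, the average cost of $s^0$ is $J_{\rm lin}$. This proves (i).

**Part 3: Causal decoupling.** Assumption 2 holds from now on. We use two known facts. Marginals of log-concave densities are log-concave (Prékopa's theorem). A log-concave density with zero mean and identity covariance is at most $e^{a_1-a_2|\omega|}$, where $a_1,a_2>0$ depend only on the dimension [21].

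All noise densities therefore have a common exponential envelope. By Rosenthal's inequality, linear functionals of the noise with coefficient norm $O(1)$ have eighth moments $O(1)$. Each noise density is unimodal along lines, so its variation along a line is at most twice its supremum there. Integrating the envelope shows that a translation by $b$ changes the density by $O(|b|)$ in $L^1$.

Regard $\xi$ as a finite vector indexed by the times before $k_0+N$, omitting $\tilde x(0)=0$. Split it into *blocks*: one for each cell of the epoch, and one for all earlier times. Let $Y$ have independent blocks, each distributed as the corresponding block of $\xi$.

**Lemma 2.** There is a map $\Theta$ such that $X=\Theta(Y)$ has the law of $\xi$ and $\|X-Y\|_2\lesssim\nu^{-1/8}$. For each $k$, the residual coordinates of $X$ before time $k$ depend only on the residual coordinates of $Y$ before time $k$.

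*Proof.* We combine Knothe's map [18], whose use in causal transport is developed in [19], with the entropy comparison for log-concave laws of [20].

Order the scalar coordinates with all residuals first, chronologically, followed by the estimation errors. Let $\Theta$ be the increasing triangular map that matches successive conditional quantiles. This gives the stated law and causality.

By (4), the noise is recovered from $\xi$ through
$$d_i(k)=r_i(k)-(C\tilde x(k))_i,\qquad w_i(k-1)=\tilde x_i(k)-(A\tilde x(k-1))_i+L_ir_i(k-1). \tag{15}$$
Write these vectors as $\omega_j=D_j\xi$, and attach both vectors in (15) to the site $(i,k)$. In the order $r(0),\tilde x(1),r(1),\dots$, the map $D$ is triangular with unit diagonal. Consequently $X$ and $Y$ have log-concave densities $p_X,p_Y$, and subadditivity of entropy gives
$$h(Y)\ge h(X)=\sum_jh(\omega_j).$$

The one-dimensional conditional densities are positive and continuous inside their supports. Hence the $m$-th component of $\Theta$ has a continuous derivative $t_m>0$ in its last argument. Put $Z=(X+Y)/2$, which is also an increasing triangular function of $Y$. Changing variables one coordinate at a time gives
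$$p_X(X)=\frac{p_Y(Y)}{\prod_mt_m},\qquad p_Z(Z)=\frac{p_Y(Y)}{\prod_m\frac{1+t_m}{2}}\le\sqrt{p_X(X)p_Y(Y)}.$$
Thus $h(Z)\ge(h(X)+h(Y))/2\ge h(X)$. Since $|\det D|=1$, subadditivity yields
$$\sum_j\big(h(\omega_j)-h(D_jZ)\big)\le0. \tag{16}$$

Call $j$ *crossing* if $D_j$ involves more than one block. Its site then lies in the epoch, either at time $k_0$ or at an endpoint of a cut edge. There are $O(MN/\nu)$ such indices. For each of them, $h(D_jZ)-h(\omega_j)\le O(1)$, because $D_jZ$ has bounded second moment and $\omega_j$ has bounded density.

For a noncrossing index, $D_jX$ and $D_jY$ both have the density $e^{-\phi_j}$ of $\omega_j$. Convexity gives $\mathbb E\phi_j(D_jZ)\le h(\omega_j)$. So the relative entropy of $D_jZ$ with respect to $\omega_j$ satisfies
$$\mathrm{KL}_j=\mathbb E\phi_j(D_jZ)-h(D_jZ)\le h(\omega_j)-h(D_jZ).$$
By (16), these nonnegative numbers sum to $O(MN/\nu)$. The parallelogram identity, the fourth-moment bounds and Pinsker's inequality give
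$$\mathbb E|D_j(X-Y)|^2=4\big(\mathbb E|\omega_j|^2-\mathbb E|D_jZ|^2\big)\lesssim\mathrm{KL}_j^{1/4}.$$

For a crossing index, $\mathbb E|D_j(X-Y)|^2\lesssim1$. By Jensen's inequality, the sum of $\mathbb E|D_j(X-Y)|^2$ over the at most $2MN$ indices attached to the epoch is $O(MN\nu^{-1/4})$.

Finally, $X-Y$ obeys the first line of (4) with noise $D(X-Y)$. Its state at $k_0$ has mean square $O(M)$. Stability of $A_L$ gives $\|X-Y\|_2^2\lesssim\nu^{-1/4}+1/N$. ∎

**Part 4: Imitating a centralized controller.** Let $\pi$ be an $\eta$-admissible controller with trajectory $s^\pi$. By (14), it suffices to treat the case $\langle\ell(s^\pi)\rangle\le\langle\ell(s^0)\rangle$. Then $\|s^\pi\|_2\lesssim1$.

For $0<\theta\le\delta/3$, put
$$\chi_{\sigma,o}(s)=\big(1-\operatorname{dist}(s,\mathbb S^{3\theta}_{\sigma,o})/\theta\big)_+.$$
This function is $1/\theta$-Lipschitz, equals one on $\mathbb S^{3\theta}_{\sigma,o}$ and vanishes outside $\mathbb S^{2\theta}_{\sigma,o}$. For $\Lambda\ge1$, define the penalized cost
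$$P(s)=\langle\ell(s)\rangle+\frac{\Lambda}{MN}\sum_{\sigma,o}\big(p_{\sigma,o}-\mathbb E\chi_{\sigma,o}(s_\sigma)\big)_+ .$$
It depends only on the laws of the individual $s_\sigma$. A *random table* means a table drawn independently of the noise.

**Lemma 3.** For $\Lambda\ge1$ and $\alpha\in(0,1)$ there are $\theta\le\min\{\alpha,\delta/3\}$, $b\ge1$ and $\bar\nu$, depending only on $\Lambda,\alpha,\eta,\kappa,\rho,\Delta,\delta$, with the following property. If $\nu\ge\bar\nu$, the cells have random tables with $|c_\sigma|\le b$ and
$$P(\hat s)\le\langle\ell(s^\pi)\rangle+O(\alpha).$$

*Proof. Step 1: margins.* Run the observer alongside $\pi$ and define $c^\pi$ by (3). Since $y=r+C\hat x$, induction shows that $c^\pi(k)$ is a function of the seed and the residuals before time $k$. Moreover $s^\pi=s^0+Tc^\pi$.

For $k\ge1$ and $t>0$ we claim
$$\Pr\big(x_i^\pi(k)\in\mathbb X_i\setminus\mathbb X_i^t\big)\lesssim t. \tag{17}$$
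The ball of radius $t$ lies in the convex hull of the signed coordinate vectors of length $t\sqrt{n_i}$. So each point of $\mathbb X_i\setminus\mathbb X_i^t$ leaves $\mathbb X_i$ under one of these $2n_i$ shifts. For a fixed shift, such points occupy length at most $t\sqrt{n_i}$ on each line parallel to it. Now $x_i^\pi(k)$ is $w_i(k-1)$ plus an independent vector, so integrating the envelope proves (17). At $k=0$, Assumption 3 gives $x_i(0)\in\mathbb X_i^\delta$.

Choose $\theta\le\delta/3$ with $\Lambda\sqrt\theta\le\alpha$. If $\eta>0$, also require $3\theta\le\eta$. Then (17) gives $P(s^\pi)\le\langle\ell(s^\pi)\rangle+O(\alpha)$.

If $\eta=0$ and $K=0$, multiply $c^\pi$ by $1-3\theta/\delta$. In this case $u_i^0=v_i\in\mathbb U_i^\delta$, so convexity moves every input in $\mathbb U_i$ into $\mathbb U_i^{3\theta}$. The trajectory changes by $O(\theta)$ in $\|\cdot\|_2$. By Markov's inequality, the expected fraction of sites moving by more than $\sqrt\theta$ is $O(\theta)$. Using (17) with $t=3\theta+\sqrt\theta$, the modified trajectory has the same bound on $P$. We keep the notation $s^\pi,c^\pi$ for it.

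In both cases it remains to achieve $P(\hat s)\le P(s^\pi)+O(\alpha)$.

*Step 2: bounded corrections.* Both $\zeta=x^\pi-x^0$ and $c^\pi=u^\pi-u^0-K\zeta$ have $\|\cdot\|_2$ norm $O(1)$. Among the first $\lceil\sqrt N\rceil$ times of the epoch, choose $k_1$ with $\mathbb E|\zeta(k_1)|^2\lesssim M\sqrt N$. Let $c^*$ equal $c^\pi$ from $k_1$ to the end of the epoch, and zero elsewhere. For $k\ge k_1$ in the epoch,
$$(s^\pi-s^0-Tc^*)(k)=[I;K]A_K^{k-k_1}\zeta(k_1).$$
This remainder has norm $O(N^{-1/4})$.

Put $\gamma=\alpha\theta/\Lambda$ and choose an integer $t$ with $\rho^t\le\gamma$. Define
$$l_1=1,\qquad l_{m+1}=l_m^2\sqrt{W(t)}/\gamma,\qquad b=l_{\lceil\gamma^{-2}\rceil}.$$
Take $\bar\nu\ge b$ so large that $N^{-1/2}\le\gamma^2/b^4$.

For a given $m$, split $c^*=c^{\rm lo}+c^{\rm mid}+c^{\rm hi}$ according to whether $|c^*_\sigma|$ lies in $[0,l_m]$, in $(l_m,l_{m+1}]$ or above. The middle ranges are disjoint for different $m$. Hence some $m\le\lceil\gamma^{-2}\rceil$ has $\|c^{\rm mid}\|_2\lesssim\gamma$. Fix it and put $s^1=s^0+Tc^{\rm lo}$.

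Call a site *bad* if it precedes $k_1$ or lies within distance $t$ of a nonzero value of $c^{\rm hi}$. Markov's inequality gives
$$\langle\mathbf 1_{\rm bad}\rangle\lesssim N^{-1/2}+W(t)/l_{m+1}^2\lesssim\gamma^2/l_m^4.$$
Since $\mathbb E|s^1_\sigma|^4\lesssim l_m^4$, Cauchy–Schwarz gives $\langle\ell(s^1)\mathbf 1_{\rm bad}\rangle\lesssim\gamma$.

At the other sites, $c^{\rm hi}$ acts only through coefficients of $T$ with index above $t$. Their norms sum to $O(\gamma)$. Together with the bounds on the remainder and on $c^{\rm mid}$, this gives $\|(s^\pi-s^1)(1-\mathbf 1_{\rm bad})\|_2\lesssim\gamma$. Therefore
$$P(s^1)\le P(s^\pi)+O(\gamma+\Lambda\gamma/\theta)=P(s^\pi)+O(\alpha).$$

*Step 3: independent cells.* Round $c^{\rm lo}$ componentwise toward zero onto the grid $\nu^{-1}\mathbb Z$, and set it to zero outside the cores. This changes it by $O(b\nu^{-1/2})$ in $\|\cdot\|_2$. The result is an allowed correction $\psi(\xi)$, where the seed is suppressed in the notation. Its value at time $k$ uses only residuals before $k$.

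Realize $\xi$ as $X=\Theta(Y)$ from Lemma 2, with an independent seed, and define
$$s^2=\bar s+F_\square Y+T_\square\psi(\Theta(Y)).$$
The block row of $F-F_\square$ has norm $O(\rho^\tau)$ at a core site and $O(1)$ elsewhere. The covariance bound for $\xi$ therefore gives
$$\|(F-F_\square)\xi\|_2\lesssim\nu^{-1/2}. \tag{18}$$
Combining (18), (7), the rounding error, $\|F_\square\|\le\|F\|$ and Lemma 2, we obtain $\|s^2-s^1\|_2\lesssim b\nu^{-1/8}$.

*Step 4: tables.* Obtain $\bar\xi$ from the actual process $\xi$ by replacing each residual component of the epoch with a uniform point of its reported interval. The uniform variables are independent and are drawn in advance.

By (15), shifting one residual component by $t'$ shifts at most two noise vectors, each by $O(|t'|)$. It thus changes the density of $\xi$ on a cell by $O(|t'|)$ in $L^1$. Averaging this density over intervals of length $1/q$ in that coordinate changes it by $O(1/q)$.

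Such averagings are $L^1$ contractions. A cell has $O(SN)$ coordinates, and each leaves $[-q,q]$ with probability $O(q^{-2})$. Hence, on each cell, the laws of $\bar\xi$ and $\xi$ differ by $O(1/\nu)$ in total variation. By the eighth-moment bound, each component of $\bar\xi-\xi$ has $L^4$ norm $O(1/q)$. Its whole restriction to a cell therefore has $L^4$ norm $O(1/\nu)$.

Define a random table for each cell as follows. Draw the seed of $\psi$, the uniform variables, and independent samples of all other blocks. Complete these samples with the cell's own residuals from $\bar\xi$, and apply $\psi\circ\Theta$ on the cell. Use zero whenever the residuals needed at that time lie outside the domain of $\Theta$. By Lemma 2, the correction at time $k$ depends only on the draws and on $\mathcal I_k$, so this is a random table.

Let $c$ be the resulting correction, and put $s^3=\bar s+F_\square\bar\xi+T_\square c$. On a cell, $s^3$ and $s^2$ are the same function of that cell's block, the independent other blocks and the seed. Their laws thus differ by $O(1/\nu)$ in total variation. Their fourth moments at each site are $O(b^4)$, so
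$$|P(s^3)-P(s^2)|\lesssim b^2\nu^{-1/2}+\Lambda/\nu.$$

By (18) and the bound on $\bar\xi-\xi$, we also have $\|\hat s-s^3\|_2\lesssim\nu^{-1/2}$. On fields of norm $O(b)$, the functional $P$ is Lipschitz with constant $O(b+\Lambda/\theta)$. Increasing $\bar\nu$ makes all errors in Steps 3 and 4 at most $\alpha$. ∎

**Part 5: Near-optimal average cost.** The tables of Lemma 3 need not be feasible for (8), so we use them in its dual. Let $\lambda_{\sigma,o}\ge0$ be optimal multipliers of the first linear programs of the epoch. By linear programming duality, every choice of random tables satisfies
$$V\le\langle\ell(\hat s)\rangle+\frac1{MN}\sum_{\sigma,o}\lambda_{\sigma,o}\Big(p_{\sigma,o}-\Pr\big(\hat s_\sigma\in\mathbb S_{\sigma,o}^{1/\nu}\big)\Big). \tag{19}$$
Put $\lambda_\sigma=\lambda_{\sigma,x}+\lambda_{\sigma,u}$. The zero tables give $0\le V\le\langle\ell(s^0)\rangle-\delta\langle\lambda\rangle$. Hence $\langle\lambda\rangle\lesssim1$.

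Fix $\alpha\in(0,1)$ and set $\Lambda_1=1$. Given $\Lambda_j$, let $\theta_j,b_j,\bar\nu_j$ be supplied by Lemma 3. Choose an integer $\tau_j$ with $\kappa_Tb_j\rho^{\tau_j}\le\theta_j$, and put
$$\Lambda_{j+1}=\frac{W(2\tau_j)(b_j^2+\Lambda_j)}{\alpha},\qquad \nu_0=\max_{j\le\lceil1/\alpha\rceil}\max\{\bar\nu_j,1/\theta_j\}.$$
These numbers do not depend on the particular network, the epoch or $\pi$.

Let $\nu\ge\nu_0$. The intervals $(\Lambda_j,\Lambda_{j+1}]$ are disjoint, so some $j\le\lceil1/\alpha\rceil$ satisfies
$$\langle\lambda\,\mathbf 1[\Lambda_j<\lambda\le\Lambda_{j+1}]\rangle\lesssim\alpha. \tag{20}$$
Call a site *heavy* if $\lambda_\sigma>\Lambda_{j+1}$. Call it *near* if it is within distance $2\tau_j$ of a heavy site, and *far* otherwise. The fraction of near sites is
$$O\big(W(2\tau_j)/\Lambda_{j+1}\big)=O\big(\alpha/(b_j^2+\Lambda_j)\big).$$

Take the tables of Lemma 3 for $\Lambda_j$, with prediction $\hat s$ and $\|\hat s\|_2\lesssim1$. Set their corrections to zero within distance $\tau_j$ of each heavy site. This is a deterministic set of sites, so we again have random tables. Let $\hat s'$ be their prediction. By (6),
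$$|\hat s'_\sigma-s^0_\sigma|\le\theta_j\ \text{ at heavy sites},\qquad|\hat s'_\sigma-\hat s_\sigma|\le\theta_j\ \text{ at far sites}.$$
Each near site has expected cost $O(b_j^2)$. Therefore $\langle\ell(\hat s')\rangle\le\langle\ell(\hat s)\rangle+O(\alpha)$.

Insert $\hat s'$ into (19). The multiplier terms fall into four groups.

- At heavy sites they are nonpositive, by Assumption 3 and $\theta_j+1/\nu\le\delta$.
- Sites with $\Lambda_j<\lambda_\sigma\le\Lambda_{j+1}$ contribute at most $O(\alpha)$, by (20).
- Near sites with $\lambda_\sigma\le\Lambda_j$ contribute at most $O(\alpha)$, by the bound on their number.
- At far sites with $\lambda_\sigma\le\Lambda_j$, we have $\Pr(\hat s'_\sigma\in\mathbb S^{1/\nu}_{\sigma,o})\ge\Pr(\hat s_\sigma\in\mathbb S^{2\theta_j}_{\sigma,o})\ge\mathbb E\chi_{\sigma,o}(\hat s_\sigma)$. These sites contribute at most the penalty term of $P(\hat s)$.

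Thus
$$V\le P(\hat s)+O(\alpha)\le\langle\ell(s^\pi)\rangle+O(\alpha).$$
Since $1/\nu\le\alpha$, (14) gives the same bound for the closed-loop cost $\langle\ell(s)\rangle$. Taking $\alpha$ sufficiently small in terms of $\varepsilon$ proves the bound on each epoch. Averaging over epochs and taking the infimum over $\pi$ proves (9).

**Part 6: Locality.** For fixed $\nu$, the numbers $\tau$ and $N$ are fixed. Hyperfiniteness supplies a partition with $S$ bounded independently of $M$, and splitting its sets into connected components cuts no further edge. This bounds $q$, the number of tables and the number of constraints.

Truncate the stable convolutions in (4). This approximates $r_i(k)$ and $u_i^0(k)$ in $L^2$ by functions of the noise within $H$ hops, with error tending to zero as $H\to\infty$, uniformly in $i,k,M$.

Each residual component has a uniformly bounded density, because it contains an independent component of $d$. So, with probability tending uniformly to one, the approximations give the same quantizer outputs throughout a given cell. The cell's corrections are bounded functions of these outputs and of a seed held in its cluster. They therefore have uniform local $L^2$ approximations. By (6), so does $(Tc)_\sigma$, and hence so does $u_\sigma$. This proves (iii). ∎

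### B. Proof of Theorem 2

Set $\varepsilon=a$. Suppose that on a graph $G$ some $(H,a)$-localized controller satisfies (2) and $J\le J_\eta^\star+aM$. We construct a partition into sets of size at most $(\Delta+1)^H$ that cuts $O(\sqrt a\,M)$ edges.

**Part 1: Neighbors violate their constraints together.** At a time $k\ge2$, let $b_i=\mathbf 1[u_i\notin\mathbb U_i]$, so that $\mathbb Eb_i\le1/2$. Completing squares gives
$$
\Gamma_e\le\begin{cases}
|g_e|^2-2|u_{ie}-g_e/2|^2-2|u_{je}-g_e/2|^2,&b_i=b_j=1,\\
(|g_e|+a)^2/3+2a|g_e|,&b_i\ne b_j,\\
4a|g_e|,&b_i=b_j=0.
\end{cases}
$$
Since $\mathbb E(|g_e|^2-1)^2=2a^2$, it follows that $\mathbb E\Gamma_e\le\frac12-E_e+O(a)$, where
$$E_e=\tfrac12(1-\mathbb Eb_i-\mathbb Eb_j)+\tfrac16\mathbb E|b_i-b_j|+2\,\mathbb E\big[b_ib_j(|u_{ie}-g_e/2|^2+|u_{je}-g_e/2|^2)\big].$$
All three terms are nonnegative. By (11) and (12), there is a time at which $\sum_eE_e=O(aM)$. Fix that time.

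For each nonisolated $i$, choose an incident edge $e$. Distinguishing the cases $b_i=0$, $b_i>b_j$ and $b_i=b_j=1$ gives
$$\mathbb E\big(b_i-\min\{1,2|u_{ie}|\}\big)^2=O(a+E_e).$$
Put $f_i=\mathbb E[b_i\mid\mathcal F_i^H]-\mathbb Eb_i$. The map $u\mapsto\min\{1,2|u|\}$ is 2-Lipschitz, so localization yields
$$\sum_i\mathbb E(b_i-\mathbb Eb_i-f_i)^2=O(aM).$$
The second term of $E_e$ now gives $\sum_{\{i,j\}\in\mathcal E}\mathbb E(f_i-f_j)^2=O(aM)$. The first term shows that all but $O(aM)$ nonisolated vertices have $\mathbb Ef_i^2\ge1/8$. Call these vertices *good*.

**Part 2: From agreement to a partition.** Local agreement of this kind forces hyperfiniteness by the work of Hutchcroft, Rospuskova and Tamuz [14]. We include the argument in the form needed here, using correlated sampling [22].

Take the orthogonal Hoeffding decomposition $f_i=\sum_{I\ne\emptyset}f_{i,I}$ with respect to the independent noise and seed data of the subsystems. Put $m_I(i)=\mathbb Ef_{i,I}^2$. This vanishes unless $I$ lies within $H$ hops of $i$. Since $\mathbb Ef_i^2\le1/4$, orthogonality and Cauchy–Schwarz give
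$$\sum_Im_I(i)=\mathbb Ef_i^2,\qquad\sum_I|m_I(i)-m_I(j)|\le\big(\mathbb E(f_i-f_j)^2\big)^{1/2}.$$

Draw a sequence of independent pairs $(I,t)$, with $I$ uniform among the nonempty vertex sets and $t$ uniform on $[0,1]$. Assign each good vertex $i$ to the first pair with $t<m_I(i)$. Make the other vertices singletons.

Vertices assigned to one pair lie within $H$ hops of any element of $I$. There are thus at most $(\Delta+1)^H$ of them. An edge between good vertices is cut with probability
$$\frac{\sum_I|m_I(i)-m_I(j)|}{\sum_I\max\{m_I(i),m_I(j)\}}\le8\big(\mathbb E(f_i-f_j)^2\big)^{1/2}.$$
The expected number of cut edges is therefore $O(\sqrt a\,M)$, and some outcome gives the required partition.

Since $\mathcal G$ is not hyperfinite, Definition 2 fails for some $\gamma>0$. Choose $n$ so large that the bound just obtained is at most $\gamma M$. For each $H$, some $G\in\mathcal G$ has no such partition, so the supposed controller cannot exist on that graph. ∎
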